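# A Potential Function for Discrete-Time IGO: Convergence on Continuous Exponential Families for Objectives Linear in the Sufficient Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-Geometric Optimization (IGO) is defined for any family of search distributions, but its convergence theory in continuous spaces is largely confined to Gaussians. We study discrete-time IGO in expectation parameters, for objectives that are linear in the sufficient statistic. In the infinite-population model, we show that on scale-invariant families a Karmarkar-type potential is nonincreasing while it is positive. This holds for every bounded, nonnegative, nonincreasing, nonconstant rank weight and every learning rate in (0,1], and it yields two global convergence theorems for all such weights and rates.

First, after one scale variable is added, IGO concentrates on the global minimizers of any such objective on a compact convex domain, however multimodal. The statistic must be Lipschitz and nondegenerate, and the minimum value must be known. Second, for the log-linear family on any polytope, unmodified IGO converges to the optimum of every linear objective, at an explicit asymptotic linear rate. In contrast, on smooth positively curved bodies it converges globally below a critical learning rate and can converge prematurely above it.

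**Keywords:** Information-Geometric Optimization · Exponential Families · Cross-Entropy Method · Convergence Analysis

## 1 Introduction

Many black-box optimizers rank sampled points and refit a search distribution to the better ones. Information-Geometric Optimization (IGO) describes these methods as natural gradient algorithms [18]. A basic question about the framework is whether it finds the optimum when the model is rich enough to represent the objective. The danger is premature convergence, in which the distribution collapses before it reaches the optimum.

Kimura and Akimoto [16] studied this question for Gaussians and convex quadratics. Their objective is linear in the sufficient statistic, so its expectation decreases and its variance vanishes. They observed that this step is not specific to Gaussians. To show that the limit is optimal, they needed a learning rate below a critical value and an assumption on the covariance matrices along the run.

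We take up the question for other continuous exponential families, with no assumption on the run. Our main tool is an inequality for scale-invariant families: rank-based selection shrinks the expected objective at least as fast as it shrinks the size of the distribution (Proposition 1). Our contributions are as follows. They concern objectives linear in the statistic, the weights of Section 3.1 and, unless stated otherwise, infinite populations.

1. **Multimodal objectives (Theorem 1).** Consider a nondegenerate Lipschitz statistic on a compact convex domain, and an objective whose minimum value is known. With one added scale variable, IGO concentrates on the global minimizers from every start and for every learning rate in (0,1]. This covers every polynomial with known minimum value on a box. For an affine objective on any $d$-dimensional convex body, $O(d^{3/2}\log(1/\varepsilon))$ iterations from the uniform start give relative accuracy $\varepsilon$.

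2. **Polytopes (Theorem 2).** For the log-linear family on a polytope, neither the added variable nor the minimum value is needed. IGO converges to the optimum from every start and for every learning rate in (0,1], even on degenerate problems, and we determine its exact asymptotic rate. With a large fixed population, the same limit value is reached with high probability (Corollary 1).

3. **Curved bodies (Theorem 3).** For the log-linear family on a smooth positively curved body, IGO converges globally below the critical learning rate of [16]. Above that rate it fails from an open set of starts.

Thus the critical learning rate is not peculiar to Gaussians. It appears on curved boundaries and is absent at corners. We do not remove the assumption of [16] for the Gaussian family itself.

Section 2 reviews related work, and Section 3 defines the algorithm and the families. Section 4 contains the analysis, and Section 5 concludes. Three technical proofs are in the appendices.

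## 2 Related Work

For general families, the known guarantees for discrete-time IGO are monotone improvement results [3,10], which do not identify the limit. Global convergence is known when the model reproduces the selected distribution exactly [22], for certain factorized models [21], and for modified cross-entropy methods that track a reference distribution [12]. Linear convergence results for evolution strategies, such as [8,9], concern Gaussian sampling. The closest work is [16]. Its critical learning rate also occurs in the analysis of Gaussians on linear functions in [18], and our Lemma 4 adapts its half-space limit.

Log-linear families on convex bodies underlie simulated annealing for convex programs [13] and the entropic barrier [1,7]. In annealing, the natural parameter is set to a multiple of the objective. IGO sees only ranks and generally leaves that path.

Several of our ideas come from interior-point methods. Homogenization with a known optimal value, and the form of the potential, are due to Karmarkar [15]. The barrier we use is built from the characteristic function of a cone [11]. Theorem 2 follows the plan of convergence proofs for affine scaling, which combine an angle condition [19] with a local Karmarkar potential [20]. Those proofs use an explicit search direction. To our knowledge, the corresponding inequalities for rank-based selection (Proposition 1 and Lemma 2) are new. The proof of Lemma 2 uses a continuous-time form of the boundedness of successive projections [2].

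## 3 Information-Geometric Optimization (IGO)

### 3.1 IGO in Expectation Parameterization

We identify a sample with its sufficient statistic $X\in\mathbb R^n$. Let $\nu$ be a measure that gives no mass to any affine hyperplane, and let $K$ be the closed convex hull of its support. Put

$$P_\beta(dX)=\frac{e^{-\beta\cdot X}\,\nu(dX)}{Z(\beta)},\qquad Z(\beta)=\int e^{-\beta\cdot X}\,\nu(dX).$$

In all our families, $\mathcal B=\{Z<\infty\}$ is nonempty and open. The map $\beta\mapsto\eta=\mathbb E_\beta X$ is then a homeomorphism from $\mathcal B$ onto $\operatorname{int}K$ [5, Chapter 9]. We minimize $f(X)=\alpha\cdot X$, where $\alpha\ne0$. Under $P_\beta$ it has a continuous distribution function $F$, mean $V=f(\eta)$ and standard deviation $\sigma$.

A weight $w:[0,1]\to[0,\infty)$ is *admissible* if it is nonincreasing, has integral one, and is not almost everywhere constant. An example is the truncation weight $q^{-1}\mathbb I\{v\le q\}$ with $0<q<1$. For a learning rate $\tau\in(0,1]$, the infinite-population update [16,18] is

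$$\eta^+=\mathbb E_\beta[\rho(f(X))\,X],\qquad \rho:=1-\tau+\tau\,w\circ F. \tag{1}$$

Truncation with $\tau=1$ is the cross-entropy method without smoothing.

The function $\rho$ is nonincreasing, $0\le\rho\le M:=w(0)$, and $\mathbb E\rho(f(X))=1$. Since hyperplanes are null, $\eta^+\in\operatorname{int}K$. We write $\eta_{t+1}=\eta_t^+$. Throughout, $w$ is admissible, and $c$ denotes positive constants that depend only on $w$ and $\tau$.

### 3.2 Two Classes of Families

The *log-linear family* on $K$ takes $\nu$ to be Lebesgue measure on $K$. Here $K$ is a convex body (compact and convex, with nonempty interior) or a pointed closed convex cone with nonempty interior.

For the second class, let $\mathcal X\subset\mathbb R^d$ be a convex body, and let $T:\mathcal X\to\mathbb R^n$ be Lipschitz with first component $1$. We require $T$ to be *nondegenerate*: for $m\ne0$, the zero set of $m\cdot T$ has volume zero. Linearly independent polynomials, or other real-analytic functions, have this property.

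Fix an integer $k\ge d$. The *lifted family* consists of the densities proportional to

$$r^{k-1}e^{-r\,\beta\cdot T(x)},\qquad (r,x)\in(0,\infty)\times\mathcal X,$$

with statistic $X=rT(x)$. To minimize $\varphi=\alpha\cdot T$, IGO ranks the samples by $f(X)=r\varphi(x)$.

If $m\cdot T\ge0$, then $Z(m)=(k-1)!\int_{\mathcal X}(m\cdot T)^{-k}dx$. This integral diverges whenever $m\cdot T$ has a zero, because $T$ is Lipschitz and $k\ge d$. Hence $\mathcal B=\{m: m\cdot T>0\text{ on }\mathcal X\}$, which is open.

## 4 Convergence Analysis of IGO in Continuous Spaces

Section 4.1 collects elementary estimates, and Section 4.2 proves the potential inequality. We apply it globally in Section 4.3 and locally in Section 4.4. Section 4.5 treats curved boundaries.

### 4.1 Monotone Improvement

Let $A$ be nonincreasing and $B$ nondecreasing, and let $\xi,\xi'$ be i.i.d. For $u<u'$,

$$\begin{aligned}-\operatorname{Cov}(A(\xi),B(\xi))&=\tfrac12\,\mathbb E\big[|A(\xi)-A(\xi')|\,|B(\xi)-B(\xi')|\big]\\&\ge \Pr(\xi\le u)\Pr(\xi\ge u')\,\big(A(u)-A(u')\big)\big(B(u')-B(u)\big).\end{aligned}\tag{2}$$

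In particular, $V^+\le V$ for every family.

We use three standard facts. In the first two, $\xi$ has a log-concave density and standard deviation $s$. Nonconstant affine functions of a log-linear sample have such densities.

- **(F1)** The density is at most $1/s$. At the $v$-quantile it is at least a universal constant times $\min\{v,1-v\}/s$. Each side of the mean has probability at least $1/e$ [6,17].
- **(F2)** If $\xi\ge0$, then $\mathbb E\xi^2\le2(\mathbb E\xi)^2$ and $\Pr(\xi\le\delta\,\mathbb E\xi)\le\delta$ for $\delta>0$ [4].
- **(F3)** Under the uniform law on a $(k-1)$-dimensional convex body, an affine function is everywhere within $k$ standard deviations of its mean [14, Theorem 4.1].

Let $\phi$ be a random variable with values in $[0,1]$. Integrating $\mathbb E[\phi;\,\xi>\delta\,\mathbb E\xi]\ge\mathbb E\phi-\delta$ over $0<\delta<\mathbb E\phi$ shows that, for $\xi$ as in (F2),

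$$\mathbb E[\phi\,\xi]\ge\tfrac12(\mathbb E\phi)^2\,\mathbb E\xi. \tag{3}$$

Changing $w$ on a null set does not affect (1). We therefore take $w$ left-continuous and continuous at $0$. Fix $q_0\in(0,1/2)$ with $w(q_0)>w(1-q_0)$.

**Lemma 1.** *For a log-linear family, $V^+\le V-c\sigma$. Moreover, $m(\eta^+)\ge m(\eta)/(2M)$ for every affine function $m$ that is nonnegative on $K$.*

*Proof.* We have $V^+-V=\operatorname{Cov}(\rho(f),f)$. Apply (2) at the $q_0$- and $(1-q_0)$-quantiles of $f$, which are at least $(1-2q_0)\sigma$ apart by (F1). The second claim is (3) with $\phi=\rho/M$. ∎

### 4.2 A Potential for Scale-Invariant Families

In this section the family is either lifted with exponent $k$, or log-linear on a cone in $\mathbb R^k$. In both cases $\nu(sS)=s^k\nu(S)$ for $s>0$.

Let $R_j$ denote a Gamma variable with shape $j$ and unit scale. Polar coordinates show that $R=\beta\cdot X$ has the law of $R_k$ and is independent of $Y=X/R$. Consequently,

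$$\beta\cdot\eta=k,\qquad Z(m)/Z(\beta)=\mathbb E_\beta[(m\cdot Y)^{-k}]\quad(m\in\mathcal B). \tag{4}$$

On a cone, $Y$ is uniform on the section $\{\beta\cdot X=1\}$.

Define the *size* of the distribution and the *potential* by

$$D(\eta):=\min_{m\in\mathcal B}\,(m\cdot\eta)\,Z(m)^{1/k},\qquad \Psi(\eta):=\frac{f(\eta)}{D(\eta)}. \tag{5}$$

The minimum is attained at $m=\beta$, so $D(\eta)=kZ(\beta)^{1/k}$. Indeed, the expression is invariant under scaling $m$, and Jensen's inequality gives $Z(m)\ge Z(\beta)$ when $m\cdot\eta=k$.

**Proposition 1.** *Suppose that $f(\eta)>0$, and put $U=f(Y)/\mathbb Ef(Y)$. For every admissible $w$ and every $\tau\in(0,1]$, we have $\Psi(\eta^+)\le\Psi(\eta)$. More precisely, $\Psi(\eta^+)\le(1-\delta)\Psi(\eta)$ in each of the following cases.*

*(a) $U>0$ almost surely, and $\delta=c_k(\mathbb E|U-1|)^2$, where $c_k>0$ depends only on $k$, $w$ and $\tau$.*

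*(b) The family is log-linear on a cone, and $\delta=c\sqrt k\,\min\{\omega,1/k\}^2$, where $\omega$ is the standard deviation of $U$.*

*Proof.* The claims are trivial if $f(\eta^+)\le0$, so assume $f(\eta^+)>0$. Rescale $f$ so that $f(X)=RU$. Put $p=k/(k+1)$ and

$$h(u):=\mathbb E[R\,\rho(Ru)]/k=\mathbb E\rho(R_{k+1}u).$$

The function $h$ is nonincreasing with values in $[0,M]$, and $\eta^+=k\,\mathbb E[h(U)Y]$. Inside expectations we write $h$ for $h(U)$.

*The size.* For $m\in\mathcal B$, Hölder's inequality gives

$$\mathbb Eh^p\le\big(\mathbb E[h\;m\cdot Y]\big)^p\,\big(\mathbb E[(m\cdot Y)^{-k}]\big)^{1-p}.$$

Raise this to the power $1/p$, use (4), and minimize over $m$. The result is

$$D(\eta^+)/D(\eta)\ge(\mathbb Eh^p)^{1/p}. \tag{6}$$

*The objective.* Let $B(u)=u\,h(u)^{1-p}$. For $u\ne0$,

$$|B(u)|^{k+1}=|u|^{k+1}h(u)=\frac1{k!}\int_0^\infty\rho(s\operatorname{sgn}u)\,s^ke^{-s/|u|}\,ds. \tag{7}$$

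On each half-line the right side is nondecreasing in $|u|$. Hence $B$ is nondecreasing on $\mathbb R$. By (2), both

$$\Gamma_1:=-\operatorname{Cov}(h^p,B(U))\qquad\text{and}\qquad\Gamma_2:=-\operatorname{Cov}(h^{1-p},U)$$

are nonnegative. Jensen's inequality gives $\mathbb Eh^{1-p}\le(\mathbb Eh^p)^{1/k}$. Since $\mathbb EU=1$,

$$\begin{aligned}\frac{f(\eta^+)}{f(\eta)}=\mathbb E[h^pB(U)]&=\mathbb Eh^p\,\big(\mathbb Eh^{1-p}-\Gamma_2\big)-\Gamma_1\\&\le(\mathbb Eh^p)^{1/p}-\Gamma_1-\Gamma_2\,\mathbb Eh^p.\end{aligned}$$

Dividing by (6) and using $(\mathbb Eh^p)^{1/p}\le M$, we obtain

$$\frac{\Psi(\eta^+)}{\Psi(\eta)}\le1-\frac{\Gamma_1+\Gamma_2\,\mathbb Eh^p}{M}. \tag{8}$$

This proves monotonicity. Appendix A bounds $\Gamma_2\,\mathbb Eh^p$ from below for (a), and $\Gamma_1$ for (b). ∎

### 4.3 Convergence on Lifted Families

**Theorem 1.** *Consider a lifted family, and let $\varphi=\alpha\cdot T$ satisfy $\alpha\ne0$ and $\min_{\mathcal X}\varphi=0$. Let $w$ be admissible and $\tau\in(0,1]$. Let $(r_t,x_t)$ be a sample from the $t$-th iterate of (1).*

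1. *From every initial parameter, $\varphi(x_t)\to0$ in probability.*
2. *Suppose that $T(x)=(1,x)$, $k=d+1$ and $\beta_0=(1,0)$. Then the points $\bar x_t=\mathbb E[r_tx_t]/\mathbb E[r_t]\in\mathcal X$ satisfy*
$$\varphi(\bar x_t)\le(1-ck^{-3/2})^t\,\varphi(\bar x_0),$$
*where $c>0$ depends only on $w$ and $\tau$.*

*Proof.* **Part 1.** By nondegeneracy, $\varphi>0$ almost everywhere. Thus Proposition 1(a) applies at every step, and $\Psi_t=\Psi(\eta_t)$ decreases to a limit $\Psi_\infty\ge0$.

Put $b_t=V_t\beta_t/k$. Then $U_t=\varphi/(b_t\cdot T)$ and $Z(b_t)=\Psi_t^{-k}$. The density of $x_t$ is therefore

$$(k-1)!\,\big(\Psi_t\,U_t(x)/\varphi(x)\big)^k. \tag{9}$$

Fix $\varepsilon>0$, and suppose first that $\Psi_\infty=0$. For every $A>0$, Markov's inequality and (9) give

$$\Pr(\varphi(x_t)\ge\varepsilon)\le\frac1A+(k-1)!\,\operatorname{vol}(\mathcal X)\,(\Psi_tA/\varepsilon)^k.$$

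Letting $t\to\infty$ and then $A\to\infty$ proves the claim.

Now suppose that $\Psi_\infty>0$. Proposition 1(a) forces $\mathbb E|U_t-1|\to0$. Choose $\theta_t\to0$ such that $\Pr(|U_t-1|>\theta_t)\to0$.

Assume for contradiction that $\Pr(\varphi(x_t)\ge\varepsilon)$ is bounded away from zero along a subsequence. The density (9) is uniformly bounded on

$$S_t=\{x:\ \varphi(x)\ge\varepsilon,\ |U_t(x)-1|\le\theta_t\}.$$

Hence $\operatorname{vol}(S_t)$ is eventually bounded away from zero along that subsequence. On $S_t$ we have $(b_t-\alpha)\cdot T=o(1)$ uniformly.

It follows that $b_t\to\alpha$ along the subsequence. Otherwise, the vectors $(b_t-\alpha)/|b_t-\alpha|$ would have a limit point $m$ with $m\cdot T=o(1)$ on sets of volume bounded away from zero. This contradicts nondegeneracy.

Fatou's lemma now gives $Z(\alpha)\le\Psi_\infty^{-k}<\infty$. But $\varphi$ has a zero, so $Z(\alpha)=\infty$. This contradiction proves Part 1.

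**Part 2.** Here $\nu$ is Lebesgue measure on the cone over $\mathcal X$. The variable $U_t$ has mean one and minimum zero, so (F3) gives $\omega\ge1/k$. Proposition 1(b) yields $\Psi_t\le(1-ck^{-3/2})^t\Psi_0$. Finally, (5) gives

$$\varphi(\bar x_t)=\frac{f(\eta_t)}{\beta_0\cdot\eta_t}\le Z(\beta_0)^{1/k}\,\Psi_t,$$

with equality at $t=0$. ∎

Part 1 places no restriction on the local minima of $\varphi$. It applies, for example, to the sum of squared residuals of any polynomial system that has a solution in $\mathcal X$. Note that ranking $r\varphi(x)$ uses the values of $\varphi$, and that the theorem says nothing about the cost of sampling.

### 4.4 Convergence on Polytopes

We now run IGO without lifting, using the log-linear family on a full-dimensional polytope $K$. Write $f^*=\min_Kf$ and $\Delta_t=V_t-f^*$.

The argument has three steps. Lemma 2 shows that the iterates converge. Lemma 3 shows that near the limit the family is asymptotically log-linear on a cone. Proposition 1 then excludes a nonoptimal limit. The two lemmas are proved in Appendices B and C.

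**Lemma 2.** *There is a constant $L=L(K,\alpha)$ such that $|\eta^+-\eta|\le L(V-V^+)$ for every $\eta\in\operatorname{int}K$, every admissible $w$ and every $\tau\in(0,1]$.*

For the next lemma, translate a given point of $K$ to the origin. Let $\mathcal F$ be the face that contains it in its relative interior, and let $k$ be the codimension of $\mathcal F$. Choose orthogonal coordinates $(y,z)\in\mathbb R^{n-k}\times\mathbb R^k$ with $\mathcal F=K\cap\{z=0\}$.

The tangent cone of $K$ at the origin is $\mathbb R^{n-k}\times\mathcal C$, where $\mathcal C$ is a pointed cone. It contains $K$ and agrees with $K$ near the origin. We write $\mathcal C^*$ for the dual cone of $\mathcal C$.

**Lemma 3.** *Let $\eta_t\to0$ be any sequence in $\operatorname{int}K$ with $\sigma_t\to0$. Write its natural parameters as $\beta_t=(\beta^y_t,\ell_t)$. Then the following hold.*

1. *We have $k\ge1$, and $f$ depends only on $z$.*
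2. *The sequence $\beta_t^y$ is bounded, and $\ell_t\in\operatorname{int}\mathcal C^*$ for large $t$.*
3. *Let $Q_t$ be the log-linear law on $\mathcal C$ with parameter $\ell_t$. The density of the law of $z$ with respect to $Q_t$ is uniformly bounded for large $t$, and it tends to one in $Q_t$-probability.*

**Theorem 2.** *Consider the log-linear family on a full-dimensional polytope $K$, and let $\alpha\ne0$. Let $w$ be admissible and $\tau\in(0,1]$. From every initial parameter, the iterates of (1) converge to a point in the relative interior of the optimal face.*

*Let $k$ be the codimension of that face, and let $\gamma_k$ be the quantile function of $R_k$. Then*

$$\Delta_t\beta_t\to k\alpha,\qquad \frac{\Delta_{t+1}}{\Delta_t}\to1-\tau+\frac\tau k\int_0^1w(v)\gamma_k(v)\,dv\ \in(0,1). \tag{10}$$

The first limit says that IGO learns the direction of the objective from ranks alone. It is the counterpart of a Gaussian covariance learning the inverse Hessian. The limiting rate depends on the problem only through $k$.

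*Proof.* **Step 1: convergence.** The sequence $V_t$ is nonincreasing and bounded. By Lemma 2, $\eta_t$ converges, and we take its limit as the origin. By Lemma 1, $\sigma_t\to0$, so Lemma 3 applies. Let $\zeta_t\in\operatorname{int}\mathcal C$ be the $z$-component of $\eta_t$. Summing Lemma 2 from $t$ to infinity gives

$$0<|\zeta_t|\le L\,f(\zeta_t). \tag{11}$$

Let $Z$, $D$ and $\Psi$ now refer to the log-linear family on $\mathcal C$, and put $\Psi_t=\Psi(\zeta_t)$. By (5), $D(\zeta)=O(|\zeta|)$. Hence $\inf_t\Psi_t>0$.

**Step 2: comparison with the cone.** Let $\hat\zeta_t$ be the mean of $Q_t$, and let $\hat\zeta_t^+$ be its update in the family on $\mathcal C$. Let $g_t$ be the density in Lemma 3(3). Let $\rho_t$ and $\hat\rho_t$ be the selection factors in (1) under $P_{\beta_t}$ and $Q_t$.

The two distribution functions of $f$ differ uniformly by $o(1)$. Since $w$ is bounded and continuous almost everywhere, both $g_t-1$ and $g_t\rho_t-\hat\rho_t$ tend to zero in $L^2(Q_t)$. By the Cauchy–Schwarz inequality and (F2), uniformly in $m\in\mathcal C^*$,

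$$|m\cdot(\zeta_t-\hat\zeta_t)|+|m\cdot(\zeta_{t+1}-\hat\zeta_t^+)|\le o(1)\;m\cdot\hat\zeta_t.$$

Lemma 1 gives $m\cdot\hat\zeta_t\le2M\,m\cdot\hat\zeta_t^+$. It follows from (5) that $D(\hat\zeta_t)\sim D(\zeta_t)$ and $D(\hat\zeta_t^+)\sim D(\zeta_{t+1})$.

Since $\mathcal C^*$ spans $\mathbb R^k$, we also have $|\hat\zeta_t-\zeta_t|=o(|\zeta_t|)$ and $|\hat\zeta_t^+-\zeta_{t+1}|=o(|\zeta_{t+1}|)$. By (11), $f(\hat\zeta_t)\sim f(\zeta_t)$ and $f(\hat\zeta^+_t)\sim f(\zeta_{t+1})$. Proposition 1(b), applied to $Q_t$, now gives

$$\Psi_{t+1}\le\big(1-c\min\{\omega_t,1/k\}^2+o(1)\big)\Psi_t. \tag{12}$$

**Step 3: optimality.** Suppose that $f(v)\le0$ for some nonzero $v\in\mathcal C$. Then $U_t$ takes a nonpositive value, so $\omega_t\ge1/k$ by (F3). By (12), $\Psi_t\to0$, which contradicts Step 1. Thus $f>0$ on $\mathcal C\setminus\{0\}$, and $\mathcal F$ is exactly the optimal face.

**Step 4: the rate.** Regard $\alpha$ as an element of $\operatorname{int}\mathcal C^*$, and put $\Psi_*=Z(\alpha)^{-1/k}$. By (5), $\Psi_t\ge\Psi_*$. By (4) and (F3), whenever $k\omega_t<1$,

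$$\Psi(\hat\zeta_t)/\Psi_*=(\mathbb EU_t^{-k})^{1/k}\le(1-k\omega_t)^{-1}.$$

Fix $\theta>0$. For large $t$, the inequality $\Psi_t\ge(1+\theta)\Psi_*$ therefore bounds $\omega_t$ away from zero, and then (12) reduces $\Psi_t$ by a fixed factor. At all other times $\Psi_{t+1}\le(1+o(1))\Psi_t$. Hence $\Psi_t\to\Psi_*$, and (12) then forces $\omega_t\to0$.

By (F3), $U_t\to1$ uniformly. This means that, uniformly on $\mathcal C\setminus\{0\}$,

$$\alpha\cdot z=(1+o(1))\,\frac{\Delta_t}{k}\;\ell_t\cdot z.$$

Since $\beta_t^y$ is bounded, the first limit in (10) follows.

Under $Q_t$, the variable $\ell_t\cdot z$ has the law of $R_k$. The quantile function of $f$ is therefore $(1+o(1))\Delta_t\gamma_k/k$. Integrating it against $1-\tau+\tau w$ gives $f(\hat\zeta_t^+)$, which is asymptotic to $\Delta_{t+1}$. This proves the second limit, which is less than one by (2). ∎

The theorem carries over to the sampled algorithm. Draw $\lambda\ge2$ independent points from $P_{\beta_t}$, order them by increasing $f$, and set

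$$\eta_{t+1}=(1-\tau)\eta_t+\tau\sum_{i=1}^\lambda w_iX_{i:\lambda},\qquad w_i=\int_{(i-1)/\lambda}^{i/\lambda}w(v)\,dv. \tag{13}$$

**Corollary 1.** *In the setting of Theorem 2, fix $\eta_0$ and $\varepsilon>0$. For every sufficiently large fixed $\lambda$, with probability at least $1-\varepsilon$, the iterates of (13) converge to an optimal point and satisfy $\limsup_t t^{-1}\log\Delta_t<0$.*

*Proof.* The conditional mean of (13) is the update (1) with the admissible weight $v\mapsto\lambda\,\mathbb E[w_{1+\mathrm{Bin}(\lambda-1,v)}]$. By Lemma 1, there is $c_\lambda>0$ such that

$$\mathbb E[\Delta_{t+1}\mid\eta_t]\le\Delta_t-c_\lambda\sigma_t. \tag{14}$$

Thus $\sigma_t\to0$ almost surely. By Lemma 2, the predictable part of $\eta_t$ has integrable total variation. The martingale part is therefore bounded in $L^1$, and $\eta_t$ converges almost surely.

By Lemma 3(1), the limit has the same objective value as some vertex. Let $g$ be the smallest positive value of $f-f^*$ at a vertex. For every $N$, the limit is nonoptimal with probability at most $\mathbb E\Delta_N/g$.

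The variables $F(f(X_j))$ are i.i.d. uniform. Hence $\mathbb E|\lambda w_{\operatorname{rank}(X_1)}-w(F(f(X_1)))|$ does not depend on the state, and it tends to zero as $\lambda\to\infty$. Since $K$ is bounded, one step of (13) approaches one step of (1) in $L^1$, uniformly in the state.

The map (1) is continuous, so $\mathbb E\Delta_N$ tends to its infinite-population value. By Theorem 2, that value is below $\varepsilon g$ for large $N$. This proves the probability bound.

It remains to prove the rate when the limit is optimal. In that case $f\ge0$ on $\mathcal C$. Conditioning on $R$ shows that the standard deviation $\hat\sigma_t$ of $f$ under $Q_t$ is at least $\mathbb E_{Q_t}f/\sqrt k$.

By Lemma 3(3) and (F1), we have $\Delta_t=O(\mathbb E_{Q_t}f)$, and the density of $f$ under $P_{\beta_t}$ is $O(1/\hat\sigma_t)$. The latter gives $\hat\sigma_t=O(\sigma_t)$, so $\liminf\sigma_t/\Delta_t>0$. By (14), $\Delta_t\exp(c_\lambda\sum_{s<t}\sigma_s/\Delta_s)$ is a nonnegative supermartingale. It is almost surely bounded, and the rate follows. ∎

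### 4.5 The Critical Learning Rate on Curved Bodies

Let $n\ge2$. We call a convex body $K$ *positively curved* if its boundary is $C^2$ with positive definite second fundamental form. We consider the log-linear family on such a body. With $\Phi$ the standard normal distribution function, define

$$a=\int_0^1w(v)\,\Phi^{-1}(v)\,dv<0,\qquad b=\int_0^1w(v)\big(\Phi^{-1}(v)^2-1\big)\,dv,\qquad \tau_{\rm crit}=\frac b{a^2}.$$

For truncation, $\tau_{\rm crit}=\Phi^{-1}(q)/a$, which is the critical rate in [16].

Write $\operatorname{dep}(\eta)=\operatorname{dist}(\eta,\partial K)$ and $s=|\beta|$. Let $x_\beta$ minimize $\beta\cdot x$ over $K$, and let $\alpha^\perp$ be the component of $\alpha$ orthogonal to $\beta$.

**Lemma 4.** *Along any sequence with $s\to\infty$,*

$$s\operatorname{dep}(\eta)\to\frac{n+1}2,\qquad |\eta-x_\beta|+|\eta^+-x_\beta|=O(s^{-1/2}),\qquad \liminf s\sigma>0.$$

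*If in addition $\sqrt s\,|\alpha^\perp|\to\infty$, then*

$$\frac{\operatorname{dep}(\eta^+)}{\operatorname{dep}(\eta)}\to1+\frac{a^2\,\tau\,(\tau_{\rm crit}-\tau)}{n+1}. \tag{15}$$

*Proof.* Write $X=x_\beta+s^{-1/2}Jz+s^{-2}r\beta$, where $J:\mathbb R^{n-1}\to\beta^\perp$ normalizes the second fundamental form at $x_\beta$ to the identity. By compactness, the singular values of $J$ are bounded above and below.

In these coordinates, $K$ converges to $\{r\ge|z|^2/2\}$ and stays inside a fixed paraboloid $\{r\ge c'|z|^2\}$ with $c'>0$. The density is proportional to $e^{-r}$. By dominated convergence, the law of $(z,r)$ converges in total variation, and with all moments, to

$$z\sim\mathcal N(0,I_{n-1}),\qquad r=|z|^2/2+R_1,$$

where $R_1$ is independent of $z$. This law has mean $(0,(n+1)/2)$ and nonsingular covariance. For a point of $K$ with bounded coordinates, $s\operatorname{dep}=r-|z|^2/2+o(1)$. Together with $\rho\le M$, these facts prove the first three claims.

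Rotate $z$ so that $J^\top\alpha$ points along the first axis $e_1$. If $\sqrt s|\alpha^\perp|\to\infty$, then $f$ ranks points as $z_1+o(1)\,r$ does. The selection factor therefore converges almost everywhere to $1-\tau+\tau w(\Phi(z_1))$. The coordinates of $\eta^+$ tend to $(\tau ae_1,\,(n+1+\tau b)/2)$. Hence $s\operatorname{dep}(\eta^+)\to(n+1+\tau b-\tau^2a^2)/2$, which is (15). ∎

**Theorem 3.** *Consider (1) for the log-linear family on a positively curved body, with $\alpha\ne0$, an admissible $w$, and $\tau\in(0,1]$.*

1. *If $\tau<\tau_{\rm crit}$, then from every start $\eta_t$ converges to the minimizer $x^*$, and $\Delta_t\to0$ geometrically.*
2. *If $\tau>\tau_{\rm crit}$, then from a nonempty open set of starts $\eta_t$ converges to a nonoptimal boundary point.*

*Proof.* The mean map is a homeomorphism, so $s\to\infty$ exactly when $\operatorname{dep}(\eta)\to0$.

**Part 1.** Consider any sequence of states with $V\le V_0$ and $\Delta/\operatorname{dep}(\eta)\to\infty$. Then $s\to\infty$. We claim that $\sqrt s|\alpha^\perp|\to\infty$.

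Otherwise, along a subsequence, $|\alpha^\perp|=O(s^{-1/2})$ and $\beta/s\to\pm\alpha/|\alpha|$. The minus sign would give $V\to\max_Kf>V_0$, so the sign is plus. The inverse Gauss map is Lipschitz, so $|x_\beta-x^*|=O(s^{-1/2})$. Since $\beta\cdot(\eta-x^*)\le\beta\cdot(\eta-x_\beta)=\mathbb Er=O(1)$, we obtain

$$\Delta=\frac{\alpha\cdot\beta}{s^2}\,\beta\cdot(\eta-x^*)+\alpha^\perp\cdot(\eta-x^*)\le O(1/s).$$

This contradicts $\Delta/\operatorname{dep}(\eta)\to\infty$ and proves the claim.

By (15), there is therefore a constant $A$ such that the depth does not decrease whenever $\Delta_t\ge A\operatorname{dep}(\eta_t)$. By Lemma 1, applied to supporting hyperplanes, the depth never falls by more than a factor $2M$ in one step. Since $\Delta_t$ is nonincreasing, $\Delta_t/\operatorname{dep}(\eta_t)$ stays bounded.

Lemma 4 and continuity give $\inf_\beta\sigma/\operatorname{dep}(\eta)>0$. Hence $\inf_t\sigma_t/\Delta_t>0$, and Lemma 1 gives geometric decay. The minimizer is unique, so $\eta_t\to x^*$.

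**Part 2.** Fix a boundary point $x^\circ$ that neither minimizes nor maximizes $f$. As $\eta\to x^\circ$, we have $x_\beta\to x^\circ$, so $|\alpha^\perp|$ stays away from zero. By Lemma 4, there are $\theta<1$, $C<\infty$ and a closed ball around $x^\circ$, not containing $x^*$, in which

$$\operatorname{dep}(\eta^+)\le\theta\operatorname{dep}(\eta),\qquad|\eta^+-\eta|\le C\sqrt{\operatorname{dep}(\eta)}.$$

While a run stays in the ball, its total length is at most $C\sqrt{\operatorname{dep}(\eta_0)}/(1-\sqrt\theta)$. Every run started close enough to $x^\circ$ therefore stays in the ball and converges to a boundary point. ∎

We close by combining the three theorems for the cross-entropy method. For truncation, $a<\Phi^{-1}(q)$ and $a<0$, so $\tau_{\rm crit}<1$.

**Corollary 2.** *Consider the infinite-population cross-entropy method without smoothing, with any $q\in(0,1)$, a log-linear family and a nonconstant linear objective.*

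1. *On every polytope, it converges to the optimum from every start.*
2. *On every positively curved body, it converges prematurely from an open set of starts.*
3. *On every convex body, if the minimum value is known, its lifted version from Theorem 1(2) converges geometrically to the optimal value.*

## 5 Conclusion

For objectives linear in the sufficient statistic, discrete-time IGO on a scale-invariant family is a potential-reduction method, whatever the admissible weight and the learning rate. This gives global convergence on lifted families when the minimum value is known, including multimodal problems. It also gives global convergence with an exact asymptotic rate for log-linear families on polytopes. On positively curved bodies, the critical learning rate known from Gaussians separates global from premature convergence.

Three questions remain open here. Theorem 2 does not bound the time before the asymptotic rate applies. Theorem 3 does not cover $\tau=\tau_{\rm crit}$. Finally, we do not know whether some fixed weight and learning rate make IGO converge on every convex body without lifting.

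## References

1. Abernethy, J., Hazan, E.: Faster convex optimization: simulated annealing with an efficient universal barrier. ICML (2016).
2. Aharoni, R., Duchet, P., Wajnryb, B.: Successive projections on hyperplanes. J. Math. Anal. Appl. 103 (1984).
3. Akimoto, Y., Ollivier, Y.: Objective improvement in information-geometric optimization. FOGA XII (2013).
4. Barlow, R.E., Proschan, F.: Mathematical Theory of Reliability. Wiley (1965).
5. Barndorff-Nielsen, O.: Information and Exponential Families in Statistical Theory. Wiley (1978).
6. Bobkov, S.G.: Isoperimetric and analytic inequalities for log-concave probability measures. Ann. Probab. 27 (1999).
7. Bubeck, S., Eldan, R.: The entropic barrier: exponential families, log-concave geometry, and self-concordance. Math. Oper. Res. 44 (2019).
8. Gissler, A.: Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263 (2026).
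9. Glasmachers, T., Krause, O.: Convergence analysis of the Hessian estimation evolution strategy. arXiv:2009.02732 (2020).
10. Guilmeau, T., Chouzenoux, E., Elvira, V.: A divergence-based condition to ensure quantile improvement in black-box global optimization. IEEE Trans. Evol. Comput. 29 (2025).
11. Güler, O.: Barrier functions in interior point methods. Math. Oper. Res. 21 (1996).
12. Hu, J., Fu, M.C., Marcus, S.I.: A model reference adaptive search method for global optimization. Oper. Res. 55 (2007).
13. Kalai, A.T., Vempala, S.: Simulated annealing for convex optimization. Math. Oper. Res. 31 (2006).
14. Kannan, R., Lovász, L., Simonovits, M.: Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom. 13 (1995).
15. Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica 4 (1984).
16. Kimura, R., Akimoto, Y.: Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523 (2026).
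17. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms 30 (2007).
18. Ollivier, Y., Arnold, L., Auger, A., Hansen, N.: Information-geometric optimization algorithms: a unifying picture via invariance principles. J. Mach. Learn. Res. 18 (2017).
19. Tseng, P., Luo, Z.-Q.: On the convergence of the affine-scaling algorithm. Math. Program. 56 (1992).
20. Tsuchiya, T.: Global convergence of the affine scaling methods for degenerate linear programming problems. Math. Program. 52 (1991).
21. Zhang, Q.: On the convergence of a factorized distribution algorithm with truncation selection. Complexity 9 (2004).
22. Zhang, Q., Mühlenbein, H.: On the convergence of a class of estimation of distribution algorithms. IEEE Trans. Evol. Comput. 8 (2004).

## A Proof of the Quantitative Bounds in Proposition 1

If $U$ is constant, there is nothing more to prove. Otherwise $U$ has no atoms, because hyperplanes are null. Put $\epsilon=q_0^2/4$. Let $u_0<u_1<u_2$ be quantiles of $U$ at the levels $\epsilon/2$, $\epsilon$ and $1-\epsilon$.

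**1. The decrease of $h$.** We show that, for $u\le u_1$ and $u'\ge u_2$ with $u'>0$,

$$h(u)\ge c,\qquad h(u)-h(u')\ge c\min\{1,\sqrt k\log(u'/u)\}. \tag{16}$$

The logarithm is read as $+\infty$ when $u\le0$.

Write $w(v)=w(1)+\int\mathbb I\{v\le q\}\,\mu(dq)$, where $\mu$ is a measure on $(0,1)$ with $\mu([q_0,1-q_0])>0$. Let $\kappa_q$ be the largest $q$-quantile of $RU$, and put $\chi_q(u)=\Pr(R_{k+1}u\le\kappa_q)$. Then

$$h=1-\tau+\tau w(1)+\tau\int\chi_q\,\mu(dq).$$

Each $\chi_q$ is nonincreasing. It therefore suffices to prove (16) for $\chi=\chi_q$ with $q\in[q_0,1-q_0]$.

By (3), $\mathbb E\chi(U)=\mathbb E[R\,\mathbb I\{RU\le\kappa_q\}]/k\ge2\epsilon$. In the same way, $\mathbb E[1-\chi(U)]\ge2\epsilon$. Hence $\chi(u)\ge\epsilon$ and $\chi(u')\le1-\epsilon$.

If $\kappa_q\le0$, then $\chi(u')=0$. If $\kappa_q>0\ge u$, then $\chi(u)=1$. In both cases $\chi(u)-\chi(u')\ge\epsilon$.

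In the remaining case, $\chi(u)-\chi(u')$ is the probability that $\log R_{k+1}$ lies in an interval of length $\log(u'/u)$. If this probability is below $\epsilon/2$, the interval lies between the $\epsilon/2$- and $(1-\epsilon/2)$-quantiles of $\log R_{k+1}$. That variable is log-concave with variance $\sum_{j>k}j^{-2}\le1/k$. By (F1), its density on the interval is at least $c\sqrt k$. This proves (16).

**2. Case (a).** Let $U'$ be an independent copy of $U$, and let $\mathcal E=\{U\le u_1,\ U'\ge u_2\}$. The derivative of $x^{1-p}$ on $(0,M]$ is at least $1/((k+1)M)$, and the minimum in (16) is at least $(u'-u)/u'$. By (2), the Cauchy–Schwarz inequality and $\mathbb EU'=1$,

$$\Gamma_2\ge c_k\,\mathbb E\big[(U'-U)^2/U';\,\mathcal E\big]\ge c_k\big(\mathbb E[U'-U;\,\mathcal E]\big)^2.$$

Let $\bar u$ be a median of $U$. Then

$$\mathbb E[U'-U\mid\mathcal E]\ge\mathbb E[U\mid U\ge\bar u]-\mathbb E[U\mid U\le\bar u]=2\,\mathbb E|U-\bar u|\ge\mathbb E|U-1|.$$

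Also $\Pr(\mathcal E)=\epsilon^2$ and $\mathbb Eh^p\ge\epsilon\,h(u_1)^p\ge c$. Substituting into (8) proves (a).

**3. Case (b).** Now $U$ is log-concave. By (F1),

$$u_1\le1\le u_2,\qquad u_2-u_1\ge\omega/2,\qquad u_1-u_0\ge\epsilon\omega/2.$$

Thus $\log(u_2/u_1)\ge\log(1+\omega/2)$. The derivative of $x^p$ on $(0,M]$ is at least $1/(2M)$, so (16) gives

$$h(u_0)^p-h(u_2)^p\ge c\sqrt k\,\min\{\omega,1/k\}.$$

Differentiating (7) and then using (3) and (16), we find for $u\le u_1$ with $u\ne0$ that

$$B'(u)=\frac{\mathbb E[R_{k+1}\,\rho(R_{k+1}u)]}{(k+1)\,h(u)^p}\ge\frac{h(u)^2}{2M^2}\ge c.$$

Since $B$ is nondecreasing, $B(u_2)-B(u_0)\ge c\,\omega$. Applying (2) at $u_0$ and $u_2$ gives $\Gamma_1\ge c\sqrt k\min\{\omega,1/k\}^2$. By (8), this proves (b). ∎

## B Proof of Lemma 2

It suffices to show that $s\mapsto\mathbb E_\beta[X\mid f(X)=s]$ is Lipschitz on $(\min_Kf,\max_Kf)$, with a constant $L$ independent of $\beta$. Indeed, symmetrizing as in (2) then gives

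$$|\eta^+-\eta|=\big|\operatorname{Cov}\big(\rho(f),\mathbb E[X\mid f]\big)\big|\le-L\operatorname{Cov}(\rho(f),f)=L(V-V^+).$$

The case $n=1$ is trivial. Otherwise, take linear coordinates $(y,s)$ with $s=f$. The slices of $K$ have the form

$$K_s=\{y\in\mathbb R^{n-1}:\ a_i\cdot y\le b_i+s\delta_i\ \text{ for all }i\},$$

with finitely many constraints, scaled so that $|a_i|\le1$ and $|\delta_i|\le1$. The conditional law of $y$ has density proportional to $e^{-\beta'\cdot y}$ on $K_s$, where $\beta'$ does not depend on $s$.

**1. Coupling.** For $0<\epsilon\le1$, put

$$H_s(y)=\beta'\cdot y+\frac\epsilon2|y|^2+\frac1{2\epsilon}\sum_i(a_i\cdot y-b_i-s\delta_i)_+^2.$$

By dominated convergence, the mean of the density proportional to $e^{-H_s}$ tends to the conditional mean as $\epsilon\to0$.

The function $H_s$ is strongly convex with Lipschitz gradient. Hence the mean of the diffusion $dy=-\nabla H_s(y)\,dt+\sqrt2\,dW$ converges to the mean of that density as $t\to\infty$.

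Run the diffusions for $s\ne s'$ from the same point, with the same Brownian motion. The process $e=(y^s-y^{s'})/(s-s')$ is continuously differentiable. Since $x\mapsto x_+$ is nondecreasing, it satisfies

$$\dot e=-\epsilon e-\sum_id_i(t)\,(a_i\cdot e-\delta_i)\,a_i,\qquad e(0)=0, \tag{17}$$

with $d_i(t)\ge0$. It remains to bound $|e|$ by a constant that depends only on the $a_i$.

**2. A uniform bound.** Let $E$ range over all intersections of the subspaces $a_i^\perp$, including the whole space. Let $\pi_E$ be the orthogonal projection onto $E$, and let $\gamma$ be the smallest nonzero value of $|\pi_Ea_i|$. Define

$$r_0=0,\qquad r_{j+1}=r_j+\frac{(\sqrt{r_j}+1)^2}{\gamma^2},\qquad N(e)=\max_E\big(|\pi_Ee|^2+r_{\operatorname{codim}E}\big).$$

Suppose that $E$, of codimension $j$, attains the maximum. Comparison with the whole space gives $|e-\pi_Ee|\le\sqrt{r_j}$.

If $\pi_Ea_i\ne0$, comparison with $E\cap a_i^\perp$ gives $(a_i\cdot\pi_Ee)^2\ge\gamma^2(r_{j+1}-r_j)$. Therefore

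$$|a_i\cdot\pi_Ee|\ge\sqrt{r_j}+1\ge\big|(a_i\cdot e-\delta_i)-a_i\cdot\pi_Ee\big|.$$

It follows that $(a_i\cdot e-\delta_i)(a_i\cdot\pi_Ee)\ge0$. This also holds trivially when $\pi_Ea_i=0$.

By (17), $\frac d{dt}|\pi_Ee|^2\le0$ for every maximizing $E$. Thus $N(e)$ is nonincreasing in time, and $|e|^2\le N(e)\le N(0)\le r_{n-1}$. ∎

## C Proof of Lemma 3

Since $\sigma$ is positive and continuous on $\operatorname{int}K$, the origin is a boundary point. Thus $k\ge1$. Choose $r>0$ such that $K$ contains every $(y,z)$ with $|y|\le3r$, $|z|\le3r$ and $z\in\mathcal C$.

**1. The parameter $\beta_t^y$ is bounded.** For $x\in K$, the vector field $X\mapsto(X-x)e^{-\beta\cdot X}$ has nonnegative flux out of $K$. The divergence theorem gives $\beta\cdot(\eta-x)\le n$, a bound also found in [13]. For large $t$ we may take $x=\eta_t+(y,0)$ with any $|y|\le r$. Hence $|\beta_t^y|\le n/r$.

**2. The law of $z$.** Its density on $\mathcal C$ is proportional to $e^{-\ell_t\cdot z}G_t(z)$, where

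$$G_t(z)=\int\mathbb I\{(y,z)\in K\}\,e^{-\beta_t^y\cdot y}\,dy.$$

When $k=n$, we read $G_t$ as the indicator of $K$. By Step 1, the following hold uniformly in $t$:

- $G_t$ is bounded above.
- $G_t$ is bounded away from zero on $\mathcal C\cap\{|z|\le3r\}$.
- $G_t(z)/G_t(0)\to1$ as $z\to0$ in $\mathcal C$.

The last property holds because the slice of $K$ at $z$ differs from the slice at $0$ by a set whose volume tends to zero.

Since $\mathcal C$ is pointed, $\mathbb E|z|=O(|\mathbb Ez|)\to0$. Given $z$ with $|z|\le3r$, the conditional density of $y$ is bounded away from zero on $\{|y|\le3r\}$. If $f$ depended on $y$, its conditional variance would be bounded away from zero, contradicting $\sigma_t\to0$. This proves claim 1.

**3. Concentration.** Suppose that $\ell_t\cdot v_t$ is bounded above along a subsequence, for some unit vectors $v_t\in\mathcal C$. Translation by $2rv_t$ maps $\mathcal C\cap\{|z|\le r\}$ into $\mathcal C\cap\{r\le|z|\le3r\}$. It lowers the density by at most a bounded factor. This contradicts $\mathbb E|z|\to0$.

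Hence $\min\{\ell_t\cdot v:\ v\in\mathcal C,\ |v|=1\}\to\infty$, which completes claim 2. Under $Q_t$, the variable $\ell_t\cdot z$ has the law of $R_k$, so $z\to0$ in $Q_t$-probability. The density in claim 3 is $G_t/\mathbb E_{Q_t}G_t$, and that claim follows from the three properties in Step 2. ∎
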